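\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EE}[1]{\mathbb{E}[#1]}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\med}{med}

\title{The Traveling Tournament Problem without Short Trips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Traveling Tournament Problem (TTP-$k$), we look for a double round-robin schedule of $n$ teams with minimum total travel in which no home stand or road trip has more than $k$ games. Zhao and Xiao gave a 5-approximation algorithm for all $k$ and $n$, but their schedule also contains very short home stands and road trips. We ask whether these can be avoided, that is, whether all lengths can lie between $\ell$ and $k$. Let $2\leq \ell<k<n$ and $\Lambda=\ell k/(k-\ell)$. We show that no such schedule exists if $n\leq\Lambda-1$, and that one exists for every even $n\geq 200\Lambda$. Thus the smallest feasible value of $k-\ell$ is $\Theta(1+k^2/n)$. Furthermore, for $n\geq 200\Lambda$ and metric distances, we give a polynomial-time algorithm with approximation ratio $5/2+O(\sqrt{k/n})$, which is bounded by an absolute constant. Its schedule is mirrored, and the ratio holds even against the optimum of TTP-$k$.
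\end{abstract}

\section{Introduction}
The traveling tournament problem of Easton, Nemhauser, and Trick~\cite{ENT} is a standard model for reducing travel in a sports league. An even number $n\geq 4$ of teams play a double round-robin on $2(n-1)$ days: each team has one game per day and visits each other team exactly once. A \emph{run} of a team is a maximal sequence of consecutive home games (a home stand) or of consecutive away games (a road trip). The original definition bounds the length of a run from both sides. We study this two-sided problem, in which the total traveling distance is minimized subject to the following rules.

\medskip
\noindent\textbf{Traveling Tournament Problem with two bounds (TTP-$(\ell,k)$)}
\begin{itemize}
\item \emph{No-repeat}: The two games of a pair of teams are not on adjacent days.
\item \emph{Direct-traveling}: Each team starts and finishes at home, and goes straight from each venue to the next.
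\item \emph{Between-$\ell$-and-$k$}: Every run, including the first and the last run of a team, has at least $\ell$ and at most $k$ games.
\end{itemize}

The distances are assumed to be symmetric and to obey the triangle inequality. No run can have more than $n-1$ games, so we assume $k<n$. The case $\ell=1$ is the familiar problem TTP-$k$.

TTP-1 has no solution~\cite{dW}, and for every fixed $k\geq 3$, TTP-$k$ is NP-hard~\cite{TW,Cha} and APX-hard~\cite{ZXapx}. On the algorithmic side, Yamaguchi \emph{et al.}~\cite{YIMM} obtained the ratio $(5k-7)/(2k)+O(k/n)$ for $k>5$, and better ratios for constant $k$ are given in~\cite{ZXX}. Imahori \emph{et al.}~\cite{IMM} obtained $2.75$ for $k=n-1$. Zhao and Xiao~\cite{ZX} corrected and improved an algorithm of Westphal and Noparlik~\cite{WN}, and proved the ratio $5$ for all $k\geq2$ and all $n$. From a Hamiltonian cycle $T$ of length $d(T)$, they build a schedule of cost at most
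\begin{equation}\label{eq:ZX}
(2/k)\Delta+(1-1/k)nd(T)+(10/n)\Delta,
\end{equation}
where $\Delta$ is the sum of the distances over all ordered pairs of teams.

All of these results concern $\ell=1$. The recent survey of Van Bulck \emph{et al.}~\cite[Section~3.2]{survey} notes that the lower bound on run lengths has so far been ignored in the literature. We know of no general feasibility result or approximation algorithm for $\ell\geq 2$.

The schedule of~\cite{ZX} suggests that the lower bound might be easy to add. When $k$ is much smaller than $n$, most of its runs have exactly $k$ games. Short runs arise at the borders of the construction, and where a single game is reversed to prevent two runs from merging. Are these short runs only a side effect of the method? For example, can every run have $k-1$ or $k$ games, and how much travel would this cost?

In this paper, we show that the answer is governed by the number
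\[
\Lambda=\frac{\ell k}{k-\ell}=\Big(\frac1\ell-\frac1k\Big)^{-1}.
\]
For $2\leq\ell<k<n$, TTP-$(\ell,k)$ is infeasible if $n\leq \Lambda-1$, and it is feasible for every even $n\geq 200\Lambda$. So the number of teams needed for runs of $k-1$ or $k$ games is $\Theta(k^2)$, and in general the smallest feasible difference $k-\ell$ is $\Theta(1+k^2/n)$. Moreover, for $n\geq 200\Lambda$ we attain the first two terms of~(\ref{eq:ZX}) unchanged, with $O(\Delta/\sqrt{nk})$ in place of the third. This gives the ratio $5/2-3/(2k)+O(\sqrt{k/n})$. For instance, with $\ell=k-1$ the ratio is at most $5/2+O(n^{-1/4})$ for all $3\leq k\leq\sqrt{n/200}$, while no schedule exists once $k\geq\sqrt n+1$. Our schedule is also \emph{mirrored}: its second season of $n-1$ days repeats the first with all venues exchanged. We do not decide feasibility for $\Lambda-1<n<200\Lambda$.

Several ingredients come from earlier work. Our timetable is a rearrangement of the classical one-factorization that splits the teams into two halves (see~\cite{MR}). Randomly labeling the teams along a Hamiltonian cycle, and charging home-moves and away-moves separately, follows~\cite{YIMM,ZX}. The two leading terms of~(\ref{eq:ZX}) are those of tour partitioning~\cite{HR}. The main new part is the choice of venues. We encode the runs of each team by an integer function, and pass between different home/away patterns by taking pointwise minima and maxima, as is commonly done with height functions of tilings~\cite{Thu}.

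Section~\ref{sec:alg} presents the algorithm and proves that its schedule is feasible. Section~\ref{sec:analysis} bounds the traveling distance. Section~\ref{sec:lower} proves the infeasibility result, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{The Algorithm}\label{sec:alg}
Let $V$ be the set of teams and $d(u,v)$ the distance between the homes of $u$ and $v$, so that $\Delta=\sum_{u\in V}\sum_{v\in V}d(u,v)$. A shortest Hamiltonian cycle on $V$ is denoted by $T^*$. Put $m=n/2$. In this section and the next, we assume that
\[
2\leq\ell<k<n\qquad\text{and}\qquad n\geq 200\Lambda .
\]
Since $\Lambda>\ell$, we have $m>200$. All constants hidden in $O(\cdot)$ are absolute.

\subsection{The Algorithm Framework}\label{sec:framework}
In Section~\ref{sec:construction}, we construct a schedule on the \emph{labels} $0,1,\dots,n-1$ that does not depend on the distances. Given a Hamiltonian cycle $T$, the algorithm assigns a team $\sigma(a)$ to each label $a$ as follows.

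\medskip
\noindent\textbf{Step 1.} Orient $T$, and list its vertices as $v_0,\dots,v_{n-1}$, starting from a uniformly random vertex.

\noindent\textbf{Step 2.} Let $K=\ceil{\sqrt{n/k}}$. Cut the labels into $K$ \emph{groups} of consecutive labels, whose sizes differ by at most one.

\noindent\textbf{Step 3.} For each group $I=\{u,\dots,u+|I|-1\}$, independently draw a uniform \emph{shift} $z_I\in\{0,\dots,|I|-1\}$. Set $\sigma(u+a)=v_{u+((a+z_I)\bmod |I|)}$ for $0\leq a<|I|$.

\medskip
Feasibility does not depend on $\sigma$. The random choices are removed in Section~\ref{sec:cost}.

\subsection{The Construction Algorithm}\label{sec:construction}
The schedule is mirrored, so we only have to describe the first season. We first decide who meets whom on each day, and then where they meet.

\subsubsection{The timetable of the construction}
For $0\leq i<m$, write $x_i$ for the team with label $i$ and $y_i$ for the team with label $m+i$. These form the halves $X$ and $Y$. Subscripts of teams are read modulo $m$. The edges between $X$ and $Y$ split into the $m$ perfect matchings
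\[
C_t=\{x_iy_j: i+j\equiv t \pmod m\}.
\]
Let
\[
p=\floor{m/3},\qquad e=m-3p\in\{0,1,2\},\qquad h=\ceil{(p+e)/2},\qquad h'=p+e-h .
\]
Let $\kappa$ be the involution of $\{0,\dots,m-1\}$ that exchanges $i$ and $i+p$ for every integer
\begin{equation}\label{eq:kappa}
i\in[0,h)\cup[p+h,2p+e),
\end{equation}
and fixes all other points. Let $M=\{x_iy_{\kappa(i)}:0\leq i<m\}$.

A \emph{stretch} of a team is an interval of days in which the label of its opponent goes up by one every day, or goes down by one every day. A single day is a stretch.

\begin{lemma}\label{lem:band}
The graph $H=C_{h-1}\cup C_h\cup\dots\cup C_{2p+h-1}$ contains $M$. The edges of $H\setminus M$ can be arranged in $2p$ days, each a perfect matching, so that these days split into $O(1)$ stretches for every team.
\end{lemma}
\begin{proof}
Write $y'_j=y_{p+h-1-j}$. Then $H=\{x_iy'_{i+\delta}:0\leq i<m,\ |\delta|\leq p\}$. The matching $M$ joins $x_i$ to $y'_{\pi(i)}$, where $\pi(i)=(p+h-1-\kappa(i))\bmod m$. On the six intervals
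\[
[0,h),\quad [h,p),\quad [p,p+h),\quad [p+h,2p+e),\quad [2p+e,2p+h),\quad [2p+h,m),
\]
the difference $\kappa(i)-i$ equals $p,0,-p,p,0,-p$, respectively. Substituting these values shows that $\pi$ reverses each of the six intervals. None has more than $p$ elements, so $M\subseteq H$.

Merge the intervals into three cyclically ordered \emph{blocks} $[0,p)$, $[p,2p+e)$, and $[2p+e,m)$. Consider a block of size $p+\epsilon$, where $\epsilon\in\{0,e\}$. If $i$ and $j$ are at positions $a$ and $b$ of this block, counted from $0$, we say that $x_iy'_j$ has \emph{type} $(a+b)\bmod(p+\epsilon)$. The edges of $M$ have type $h-1$ in the first two blocks and type $h-e-1$ in the third. Both numbers lie in $\{1,\dots,p-1\}$. We use two families of matchings.

\textbf{Family 1.} For $0\leq\alpha\leq p$, the matching $R_\alpha$ joins $x_i$, with $i$ at position $a$ of a block of size $p+\epsilon$, to $y'_{i+\delta}$, where
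\[
\delta=\begin{cases}
\alpha-p & \text{if } a<p-\alpha,\\
2\alpha-p & \text{if } p-\alpha\leq a<p-\alpha+\epsilon,\\
\alpha & \text{if } a\geq p-\alpha+\epsilon.
\end{cases}
\]
Thus the first $p-\alpha$ positions go to the last $p-\alpha$ positions of the previous block. The next $\epsilon$ positions go to positions $\alpha,\dots,\alpha+\epsilon-1$ of the same block. The last $\alpha$ positions go to the first $\alpha$ positions of the next block. Hence $R_\alpha$ is a perfect matching in $H$. The blocks containing the two ends of an edge determine the case, and then $\delta$ determines $\alpha$. So the matchings $R_\alpha$ are pairwise disjoint. An edge of $R_\alpha$ inside a block has type $p$ or $0$.

\textbf{Family 2.} For $\beta\in\{1,\dots,p-1\}\setminus\{h-1,h-e-1\}$, let $S_\beta$ consist of all edges of type $\beta$. This is a perfect matching. It lies in $H$, because $|a-b|>p$ forces $\epsilon=2$ and $\{a,b\}=\{0,p+1\}$, which is type $p+1$.

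Comparing types, we see that $M$ and all these matchings are pairwise disjoint. The rest of $H$ is a regular bipartite graph of degree at most $(2p+1)-1-(p+1)-(p-3)=2$, so it splits into at most two perfect matchings. We list the $R_\alpha$ by increasing $\alpha$, then the $S_\beta$ by increasing $\beta$, and then these last matchings.

As $\alpha$ grows, the edge at a fixed team passes through the three cases in order. The middle case lasts at most two days, and in each other case $\delta$ grows by one per day. As $\beta$ grows, the position of the opponent grows by one per day, except at one wrap-around and at the omitted values. Returning from the names $y'_j$ to labels only reverses directions and adds $O(1)$ wrap-arounds. So every team has $O(1)$ stretches.
\end{proof}

It is convenient to number the days of the first season from $t_0=-h'-p$ to $t_1=m+h+p-2$. These are $2m-1=n-1$ days, and they are used as follows.

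\begin{center}
\begin{tabular}{lll}
\hline
Name & Days & Games\\
\hline
opening days & $t_0\leq t<-h'$ & the first $p$ days of Lemma~\ref{lem:band}\\
cross days & $-h'\leq t<0$ & $C_t$\\
inner days & $0\leq t<m$ & see below\\
cross days & $m\leq t<m+h-1$ & $C_t$\\
closing days & $m+h-1\leq t\leq t_1$ & the last $p$ days of Lemma~\ref{lem:band}\\
\hline
\end{tabular}
\end{center}

On an inner day $t$, we play $x_ix_j$ and $y_{\kappa(i)}y_{\kappa(j)}$ for all $i\neq j$ with $i+j\equiv t\pmod m$. We also play $x_iy_{\kappa(i)}$ for all $i$ with $2i\equiv t\pmod m$.

\begin{lemma}\label{lem:timetable}
The first season is a single round-robin, and it splits into $O(1)$ stretches for every team.
\end{lemma}
\begin{proof}
Each day is a perfect matching. The inner days contain every pair inside $X$, every pair inside $Y$, and every edge of $M$ exactly once. The opening and closing days contain $H\setminus M$. Since $m-h'=2p+h$, the cross days contain exactly the matchings $C_t$ that are not in $H$. The second claim follows from Lemma~\ref{lem:band}, the formulas for the cross and inner days, and the fact that $\kappa$ is a translation on each of six intervals.
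\end{proof}

\subsubsection{The venues of the construction}
A \emph{clock} is a nondecreasing function $\varphi:\ZZ\to\ZZ$ that takes every integer value on at least $\ell$ and at most $k$ days. Equivalently, $\varphi$ is nondecreasing and
\begin{equation}\label{eq:clock}
\varphi(t+\ell)\leq\varphi(t)+1\leq\varphi(t+k)\qquad\text{for all }t.
\end{equation}
We will give each team a clock and use the following rule.

\medskip
\noindent\textbf{Venue rule.} A team of $X$ is at home when its clock is even. A team of $Y$ is at home when its clock is odd.

\medskip
At both ends of the season all teams will share one clock, so that no run is cut short. On the inner days the clocks must be out of step, since teams of the same half have to meet. We move from one situation to the other during the cross days.

Let $q$ be the least integer with $3q>m/k+45$, and put $\lambda=3q/m$ and $\gamma=40/m$. Since $1/\ell-1/k\geq 100/m$, we have
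\begin{equation}\label{eq:slopes}
\frac1k<\lambda-\frac{45}m\qquad\text{and}\qquad\lambda+\frac{45}m\leq\frac1k+\frac{93}m<\frac1\ell .
\end{equation}
In particular, $45/m<\lambda<1/2$. Call $F:\ZZ\to\mathbb R$ \emph{regular} if every increment $F(t+1)-F(t)$ is within $45/m$ of $\lambda$. A \emph{rounding} of $F$ is an integer function $f$ with $F-1\leq f\leq F$. Note that there are two choices for $f(t)$ when $F(t)$ is an integer.

\begin{lemma}\label{lem:clocks}
\textup{(a)} Every rounding of a regular function is a clock.

\textup{(b)} The pointwise minimum and maximum of two clocks, and the pointwise median of three clocks, are clocks.

\textup{(c)} Suppose that two clocks satisfy $f(t-1)=g(t-1)<f(t)=g(t)$. Then the function that equals $f$ before day $t$ and $g$ from day $t$ on is a clock.
\end{lemma}
\begin{proof}
(a) By~(\ref{eq:slopes}), $F$ is increasing and $F(t+\ell)<F(t)+1<F(t+k)$. Hence $f(t+1)>f(t)-1$, $f(t+\ell)<f(t)+2$, and $f(t+k)>f(t)$. The claim follows by integrality.

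(b) Minima and maxima preserve monotonicity and~(\ref{eq:clock}), and the median is composed of minima and maxima.

(c) Each level set of the new function is a level set of $f$ or of $g$.
\end{proof}

Define $\theta:\mathbb R\to\mathbb R$ by
\[
\theta(0)=0,\qquad\theta(p+e)=q,\qquad\theta(2p)=2q,\qquad\theta(m)=3q,
\]
by linear interpolation between these points, and by $\theta(u+m)=\theta(u)+3q$. This is the function $\lambda u$, slightly bent to fit $\kappa$.

\begin{lemma}\label{lem:theta}
\textup{(a)} If $u+u'=2zm$ with $z\in\ZZ$, then $\theta(u)+\theta(u')=6zq$.

\textup{(b)} Every slope of $\theta$ is within $5/m$ of $\lambda$, and $|\theta(u)-\lambda u|<1$ for all $u$.

\textup{(c)} For $0\leq i<m$, the number $\theta(2\kappa(i))-\theta(2i)$ is an even integer.
\end{lemma}
\begin{proof}
(a) The three pieces in $[0,m]$ have lengths $p+e$, $p-e$, and $p+e$. By this symmetry, $\theta(m-u)=3q-\theta(u)$. Hence $\theta(-u)=-\theta(u)$, and (a) follows.

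(b) The slopes are $\lambda m/(m+2e)$ and $\lambda m/(m-4e)$. They differ from $\lambda$ by at most $8\lambda/(m-8)\leq5/m$. At the breakpoints, $|\theta(u)-\lambda u|\leq 2e\lambda/3<1$.

(c) For $i$ as in~(\ref{eq:kappa}), the residue $2i\bmod m$ lies in the first piece $[0,p+e]$. The third piece is the first one shifted by $2p$. So $\theta(2i+2p)=\theta(2i)+2q$.
\end{proof}

Let $\rho(t)$ be the distance from $t$ to the interval $[0,m]$. We have $\rho(t)=0$ on the inner days, and $\rho(t)\geq h-1\geq m/6-1\geq m/8$ on the opening and closing days. In the following definitions, $i$ is an integer with $0\leq i<m$.

\textbf{The inner clocks.} Let
\[
B_i(t)=\floor{\lambda(t-i)}-\floor{\lambda i},\qquad F_i(t)=\theta(t-2i),
\]
and
\[
G_i(t)=\begin{cases}
\theta(t-2\kappa(i))+\theta(2\kappa(i))-\theta(2i)&\text{if }0\leq t\leq m,\\
\theta(t-2i)&\text{if }t\leq0\text{ or }t\geq m.
\end{cases}
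\]
The two formulas for $G_i$ agree at $t=0$ and $t=m$, because $\theta(-u)=-\theta(u)$ and $\theta(m-u)=3q-\theta(u)$. So $F_i\pm\gamma\rho$ and $G_i\pm\gamma\rho$ are regular by Lemma~\ref{lem:theta}(b). Put
\begin{align*}
f_i&=\med\big\{\floor{F_i-\gamma\rho},\ B_i,\ \floor{F_i+\gamma\rho}\big\},\\
g_i&=\med\big\{\ceil{G_i-\gamma\rho},\ B_i,\ \ceil{G_i+\gamma\rho}\big\},
\end{align*}
subject to the following \emph{tie rule} on each inner day $t$.
\begin{itemize}
\item If $x_i$ meets $x_j$, where $i<j$, and $F_i(t)$ is an integer, lower both floors in $f_i(t)$ by one.
\item If $y_i$ meets $y_j$, where $i<j$, and $G_i(t)$ is an integer, raise both ceilings in $g_i(t)$ by one.
\end{itemize}
The floors are still roundings of $F_i\pm\gamma\rho$, and the ceilings are still roundings of $G_i\pm\gamma\rho+1$. The function $B_i$ is also a rounding of a regular function. By Lemma~\ref{lem:clocks}, $f_i$ and $g_i$ are clocks.

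\textbf{The outer clocks.} For two numbers $\zeta_-,\zeta_+\in[0,2)$, let
\[
Z(t)=\lambda t+\min\big\{\zeta_\pm,\ \gamma\max\{\rho(t)-m/10,\,0\}-1\big\},
\]
where $\zeta_-$ is used for $t<0$ and $\zeta_+$ for $t\geq0$. This function is regular, and
\begin{equation}\label{eq:Z}
Z(t)=\lambda t-1\quad\text{if }\rho(t)\leq m/10,\qquad\quad Z(t)\geq\lambda t\quad\text{if }\rho(t)\geq m/8 .
\end{equation}
On the days $t_0$ and $t_1+1$ we have $\rho\geq m/2-1$, so the minimum equals $\zeta_-$ and $\zeta_+$, respectively. We choose these two numbers so that $Z(t_0)$ is an even integer and $Z(t_1+1)$ is an odd integer. Put
\[
o_i(t)=\max\big\{\floor{\lambda(t-i)}+\floor{\lambda i},\ \floor{Z(t)}\big\}.
\]
By Lemma~\ref{lem:clocks}, $o_i$ is a clock.

\textbf{The clocks of the teams.} On the days with $\rho(t)\leq m/10$, team $x_i$ uses $f_i+2\floor{\lambda i}$ and team $y_i$ uses $g_i+2\floor{\lambda i}$. On all other days, both use $o_i$.

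\subsubsection{The feasibility of the construction}
We first look at the runs of a single team, and then check that opponents agree on the venue.

\begin{lemma}\label{lem:runs}
In the first season, the venue rule gives every team an odd number of runs, each with between $\ell$ and $k$ games. Within any $D$ consecutive days of this season, at most $D/k+O(1)$ of these runs start, and at most $D/k+O(1)$ end.
\end{lemma}
\begin{proof}
Consider $x_i$; the proof for $y_i$ is the same. The first term in the definition of $o_i(t)$ equals $\floor{\lambda t}-1$ or $\floor{\lambda t}$. So~(\ref{eq:Z}) gives
\begin{equation}\label{eq:outer}
o_i(t)=B_i(t)+2\floor{\lambda i}\quad\text{if }\rho(t)\leq m/10,\qquad\quad o_i(t)=\floor{Z(t)}\quad\text{if }\rho(t)\geq m/8 .
\end{equation}
Suppose that $\rho(t)\geq m/20$, that is, $\gamma\rho(t)\geq2$. Both $B_i(t)$ and $F_i(t)=G_i(t)$ are within $1$ of $\lambda(t-2i)$. Hence the integer $B_i(t)$ lies between the other two arguments of each median, and $f_i(t)=g_i(t)=B_i(t)$.

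Therefore $f_i+2\floor{\lambda i}$ and $o_i$ both equal $B_i+2\floor{\lambda i}$ on the two intervals where $m/20\leq\rho(t)\leq m/10$. The function $B_i$ increases inside each of these intervals, since $\lambda(m/20-2)>1$. Two applications of Lemma~\ref{lem:clocks}(c) show that the function $\varphi$ used by $x_i$ is a clock.

By~(\ref{eq:outer}), $\varphi=\floor Z$ near both ends of the season. Since $Z(t_0)$ and $Z(t_1+1)$ are integers, a new level of $\varphi$ begins on day $t_0$ and on day $t_1+1$. So the season consists of $Z(t_1+1)-Z(t_0)$ complete levels. This number is odd, and the levels are exactly the runs.

Finally, by~(\ref{eq:slopes}), a rounding of a regular function grows by at most $(1/k+93/m)D+1$ in $D$ days. Minima and maxima inherit this bound. The clock $\varphi$ is made of three pieces that satisfy it, and $D\leq2m$. So $\varphi$ grows by at most $D/k+O(1)$ in $D$ days.
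\end{proof}

\begin{lemma}\label{lem:consistent}
In every game of the first season, the venue rule puts exactly one of the two teams at home.
\end{lemma}
\begin{proof}
We must show that the two clocks have equal parity in a game between $X$ and $Y$, and different parity in a game inside a half. Let $t$ be the day of the game.

\textbf{Case 1: $t$ is an opening or closing day.} The game is between $X$ and $Y$, and both clocks equal $\floor{Z(t)}$ by~(\ref{eq:outer}).

\textbf{Case 2: $t$ is a cross day.} The game is $x_iy_j$, where $0\leq i,j<m$ and $t=i+j+zm$ for an integer $z$. Since $\lambda m=3q$,
\begin{equation}\label{eq:swap}
\floor{\lambda(t-i)}=\floor{\lambda j}+3zq\qquad\text{and}\qquad\floor{\lambda(t-j)}=\floor{\lambda i}+3zq .
\end{equation}
Hence $o_i(t)=o_j(t)$, which settles the days with $\rho(t)>m/10$. For the other days, we have $B_j(t)=6zq-B_i(t)$ by~(\ref{eq:swap}), and $G_j(t)=6zq-F_i(t)$ by Lemma~\ref{lem:theta}(a). The latter gives
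\[
\ceil{G_j(t)\pm\gamma\rho(t)}=6zq-\floor{F_i(t)\mp\gamma\rho(t)}.
\]
Taking medians, we get $g_j(t)=6zq-f_i(t)$. So the parities are equal.

\textbf{Case 3: $t$ is an inner day.} Here $\rho(t)=0$. Apart from the tie rule, $f_i(t)=\floor{F_i(t)}$ and $g_i(t)=\ceil{G_i(t)}$. By Lemma~\ref{lem:theta}(c), $G_{\kappa(i)}(t)-F_i(t)$ is an even integer for every $i$.

Let $i\neq j$ and $i+j\equiv t\pmod m$. By Lemma~\ref{lem:theta}(a), $F_i(t)+F_j(t)$ is an even integer. If the two terms are not integers, their floors have an odd sum. If they are integers, the tie rule changes exactly one of them, and the sum is again odd. This settles the game $x_ix_j$. The same argument with ceilings settles the game $y_{\kappa(i)}y_{\kappa(j)}$.

In a game $x_iy_{\kappa(i)}$, the number $t-2i$ is a multiple of $m$. So $F_i(t)$ and $G_{\kappa(i)}(t)$ are integers of equal parity, and the tie rule does not apply.
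\end{proof}

\begin{theorem}\label{thm:feasible}
If $2\leq\ell<k<n$ and $n\geq200\Lambda$ is even, then the construction gives a feasible mirrored schedule for TTP-$(\ell,k)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:timetable} and~\ref{lem:consistent}, the first season and its mirror form a double round-robin. The two games of a pair are $n-1$ days apart, so the no-repeat rule holds. By Lemma~\ref{lem:runs}, each team has an odd number of runs in the first season. It therefore plays at home on the last day of this season if and only if it does so on the first day. Its second season starts the opposite way, so no two runs merge. Hence all runs have between $\ell$ and $k$ games.
\end{proof}

\section{Analyzing the Traveling Distance}\label{sec:analysis}
Let $\OPT$ be the optimal value of TTP-$k$ on the given distances. It is at most the optimal value of TTP-$(\ell,k)$, with or without mirroring.

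\subsection{Some Bounds}
\begin{lemma}[\cite{WN}]\label{lem:lb}
$nd(T^*)\leq\OPT$ and $\Delta\leq(k/2)\cdot\OPT$.
\end{lemma}
Indeed, the route of each team is a closed walk through all venues. Also, a road trip is at least twice as long as the distance from home to its farthest host, and it has at most $k$ hosts.

Next, we estimate the distances under the random assignment $\sigma$ of Section~\ref{sec:framework}. Put $\mu=\Delta/n^2$, and write $\bar d(a,b)=\EE{d(\sigma(a),\sigma(b))}$ for two labels $a$ and $b$. Every group has between $n/(2K)$ and $2n/K$ labels.

\begin{lemma}\label{lem:expect}
\textup{(a)} For all labels $a$ and $b$, we have $\bar d(a,b)\leq2\mu$.

\textup{(b)} If $a$ and $a+1$ are in the same group, then $\bar d(a,a+1)\leq d(T)/n+4K\mu/n$.

\textup{(c)} For distinct groups $I$ and $J$, the value $\bar d(a,b)$ is the same number $d_{IJ}$ for all $a\in I$ and $b\in J$. Moreover, $\sum_I\sum_{J\neq I}|I||J|d_{IJ}\leq\Delta$.
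\end{lemma}
\begin{proof}
Choose $c\in V$ with $\sum_vd(c,v)\leq\Delta/n$. For fixed shifts, Step~1 makes each $\sigma(a)$ uniform on $V$, so its expected distance from $c$ is at most $\mu$. The triangle inequality gives (a), even conditionally on the shifts.

For (b), let $I$ be the group. For all but one value of $z_I$, the pair $\sigma(a)\sigma(a+1)$ is a uniformly random edge of $T$. The remaining value has probability $1/|I|\leq2K/n$, and for it we use the conditional form of (a).

For (c), fix the outcome of Step~1. This fixes the sets $\sigma(I)$ and $\sigma(J)$. Since $z_I$ and $z_J$ are independent, $(\sigma(a),\sigma(b))$ is uniform on $\sigma(I)\times\sigma(J)$. So $|I||J|$ times its expected length is the total length of the pairs in $\sigma(I)\times\sigma(J)$. These sets of pairs are disjoint for different $(I,J)$. Averaging over Step~1 proves (c).
\end{proof}

\subsection{The Analysis}\label{sec:cost}
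As in~\cite{ZX}, a move between two consecutive hosts of a road trip is an \emph{away-move}. The first and the last move of a road trip are \emph{home-moves}. By mirroring, the road trips of a team in the whole schedule correspond one-to-one to its runs, of both kinds, in the first season. A road trip has the same opponents, in the same order, as its run. So we can count all moves within the first season.

\textbf{Away-moves.} A team has at least $(n-1)/k$ road trips, and hence at most $(1-1/k)n$ away-moves. By Lemma~\ref{lem:timetable}, its first season consists of $O(1)$ stretches. Each stretch passes from one group to another fewer than $K$ times. So all but $O(K)$ of its away-moves join consecutive labels of one group. By Lemma~\ref{lem:expect}(a) and (b), its away-moves have expected length at most $(1-1/k)d(T)+O(K\mu)$. The sum over all teams is at most
\begin{equation}\label{eq:away}
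(1-1/k)nd(T)+O(Kn\mu).
\end{equation}

\textbf{Home-moves.} Fix a team and a group $J$. The days of the first season on which its opponent is in $J$ form $O(1)$ intervals, at most one in each stretch. Their total length is at most $|J|$. By Lemma~\ref{lem:runs}, the team has at most $2|J|/k+O(1)$ home-moves whose other end is in $J$. By Lemma~\ref{lem:expect}(a) and (c), the expected length of all home-moves is at most
\begin{equation}\label{eq:home}
\sum_I|I|\left[\sum_{J\neq I}\Big(\frac{2|J|}k+O(1)\Big)d_{IJ}+\Big(\frac{2|I|}k+O(1)\Big)2\mu\right]
\leq\frac2k\Delta+O\Big(K+\frac n{Kk}\Big)n\mu .
\end{equation}

Since $k<n$, both $K$ and $n/(Kk)$ are $O(\sqrt{n/k})$. So the error terms in~(\ref{eq:away}) and~(\ref{eq:home}) are $O(\Delta/\sqrt{nk})$.

To remove the randomness, we fix the starting vertex and then the shifts one at a time, always minimizing the conditional expectation of the cost. The length of a move depends only on the starting vertex and on at most two shifts. So these expectations can be computed in polynomial time. The construction itself also takes polynomial time, as it only evaluates rational expressions of polynomial size. We have proved the following theorem.

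\begin{theorem}\label{thm:cost}
Let $2\leq\ell<k<n$, let $n\geq200\Lambda$ be even, and let the distances be metric. Given a Hamiltonian cycle $T$, a deterministic polynomial-time algorithm finds a feasible mirrored schedule for TTP-$(\ell,k)$ of cost at most
\[
(2/k)\Delta+(1-1/k)nd(T)+O\big(\Delta/\sqrt{nk}\big).
\]
\end{theorem}

\subsection{The Approximation Ratio}
\begin{theorem}\label{thm:ratio}
Under the assumptions of Theorem~\ref{thm:cost}, a feasible mirrored schedule for TTP-$(\ell,k)$ of cost at most
\[
\Big(\frac52-\frac3{2k}+O\big(\sqrt{k/n}\big)\Big)\cdot\OPT
\]
can be found in polynomial time. The ratio is bounded by an absolute constant, and it is at most $5/2+o(1)$ if $k=o(n)$.
\end{theorem}
\begin{proof}
The algorithm of Christofides and Serdyukov~\cite{Chr,Ser} finds a cycle $T$ with $d(T)\leq(3/2)d(T^*)$. By Lemma~\ref{lem:lb}, the three terms in Theorem~\ref{thm:cost} are then at most $\OPT$, $(3/2)(1-1/k)\cdot\OPT$, and $O(\sqrt{k/n})\cdot\OPT$, respectively.
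\end{proof}

\section{The Infeasibility for Few Teams}\label{sec:lower}
The $n-1$ home games of a team must split into runs, so $n-1$ must be a sum of integers from $[\ell,k]$. This rules out some values of $n$ below $\Lambda$, but not, for example, those for which $\ell$ or $k$ divides $n-1$. We rule out all $n\leq\Lambda-1$ by showing that the teams that start at home cannot get far enough out of step to play each other.

\begin{theorem}\label{thm:infeasible}
Let $n\geq4$ be even and $1\leq\ell<k$. If $n\leq\Lambda-1$, then TTP-$(\ell,k)$ is infeasible, even without the no-repeat rule.
\end{theorem}
\begin{proof}
Suppose that a schedule exists. The number of home stands of a team lies in the interval $[(n-1)/k,(n-1)/\ell]$, and so does its number of road trips. This interval has length $(n-1)/\Lambda<1$, so it contains only one integer $w$. Thus every team has exactly $2w$ runs. Put
\[
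D=k-\ell,\qquad a=n-1-w\ell\geq0,\qquad b=wk-(n-1)\geq0 .
\]
Then $a+b=wD$ and $ka+\ell b=D(n-1)$.

Number the days from $1$ to $2(n-1)$. Counting from both ends of the schedule, the $j$-th run of any team ends on a day between
\[
L_j=\max\{j\ell,\ jk-2b\}\qquad\text{and}\qquad U_j=\min\{jk,\ j\ell+2a\}.
\]
We have $U_j-L_j=\psi(j)$, where $\psi(x)=\min\{xD,\ 2a,\ 2b,\ 2a+2b-xD\}$. The function $\psi$ is concave on $[0,2w]$ and vanishes at both ends. Hence
\[
\sum_{j=1}^{2w}(U_j-L_j)\leq\int_0^{2w}\psi(x)\,dx=\frac{4ab}D\leq\frac{(ka+\ell b)^2}{k\ell D}=\frac{(n-1)^2}\Lambda .
\]

Exactly $n/2$ teams play at home on day $1$. If two of them meet on day $t$, then they have completed different numbers of runs before that day. So for some $j$, the $j$-th run of one team ends before day $t$ and that of the other does not. This gives $L_j<t\leq U_j$. Each of these $n/2$ teams plays $n-2$ games against the others, on $n-2$ different days. Therefore
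\[
n-2\leq\frac{(n-1)^2}\Lambda\leq\frac{(n-1)^2}{n+1}=n-3+\frac4{n+1},
\]
which is false for $n\geq4$.
\end{proof}

We can now say, for all $n$ and $k$, how nearly equal the runs can be.

\begin{corollary}\label{cor:spread}
Let $n\geq4$ be even and $2\leq k<n$. Let $\ell^*$ be the largest $\ell$ for which TTP-$(\ell,k)$ is feasible. Then
\[
\max\Big\{1,\ \frac{k^2}{2n}\Big\}\leq k-\ell^*\leq1+\frac{200k^2}n .
\]
\end{corollary}
\begin{proof}
We have $\ell^*\geq1$, since TTP-$k$ is feasible~\cite{ZX}. If all runs had $k$ games, two teams that start at home would never meet. So $\ell^*<k$. Theorem~\ref{thm:infeasible} now gives $1/\ell^*-1/k>1/(n+1)$, and hence $k-\ell^*>k^2/(n+k+1)\geq k^2/(2n)$.

For the upper bound, let $\ell=\floor{kn/(n+200k)}$, so that $k-\ell\leq1+200k^2/n$. If $\ell\leq1$, then $\ell^*\geq\ell$ trivially. Otherwise $1/\ell-1/k\geq200/n$, and $\ell^*\geq\ell$ by Theorem~\ref{thm:feasible}.
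\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have located the feasibility threshold of TTP-$(\ell,k)$ at $n=\Theta(\ell k/(k-\ell))$. For $n\geq200\Lambda$ and metric distances, forbidding short runs increases the optimal cost by at most a constant factor, and it leaves the two leading terms of the bound~(\ref{eq:ZX}) unchanged. The constant $200$ and the constants in the error terms are not optimized, so the construction does not reach leagues of practical size. Three questions remain. The first is to decide feasibility for $\Lambda-1<n<200\Lambda$. The second is whether a constant ratio can be achieved on every feasible instance. The third is whether the error term $O(\Delta/\sqrt{nk})$ can be reduced to $O(\Delta/n)$, as for $\ell=1$.

\begin{thebibliography}{99}
\bibitem{Cha} D.~Chatterjee. Complexity of traveling tournament problem with trip length more than three. arXiv:2110.02300, 2021.

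\bibitem{Chr} N.~Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, Graduate School of Industrial Administration, Carnegie-Mellon University, 1976.

\bibitem{dW} D.~de Werra. Some models of graphs for scheduling sports competitions. \emph{Discrete Applied Mathematics}, 21(1):47--65, 1988.

\bibitem{ENT} K.~Easton, G.~Nemhauser, and M.~Trick. The traveling tournament problem: description and benchmarks. In \emph{CP 2001}, LNCS 2239, pages 580--584, 2001.

\bibitem{HR} M.~Haimovich and A.~H.~G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research}, 10(4):527--542, 1985.

\bibitem{IMM} S.~Imahori, T.~Matsui, and R.~Miyashiro. A 2.75-approximation algorithm for the unconstrained traveling tournament problem. \emph{Annals of Operations Research}, 218(1):237--247, 2014.

\bibitem{MR} E.~Mendelsohn and A.~Rosa. One-factorizations of the complete graph: a survey. \emph{Journal of Graph Theory}, 9(1):43--65, 1985.

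\bibitem{Ser} A.~I. Serdyukov. On some extremal walks in graphs (in Russian). \emph{Upravlyaemye Sistemy}, 17:76--79, 1978.

\bibitem{TW} C.~Thielen and S.~Westphal. Complexity of the traveling tournament problem. \emph{Theoretical Computer Science}, 412(4--5):345--351, 2011.

\bibitem{Thu} W.~P. Thurston. Conway's tiling groups. \emph{American Mathematical Monthly}, 97(8):757--773, 1990.

\bibitem{survey} D.~Van Bulck, F.~Yang, D.~Goossens, and M.~Trick. The traveling tournament problem: an overview. arXiv:2609.03612, 2026.

\bibitem{WN} S.~Westphal and K.~Noparlik. A 5.875-approximation for the traveling tournament problem. \emph{Annals of Operations Research}, 218(1):347--360, 2014.

\bibitem{YIMM} D.~Yamaguchi, S.~Imahori, R.~Miyashiro, and T.~Matsui. An improved approximation algorithm for the traveling tournament problem. \emph{Algorithmica}, 61(4):1077--1091, 2011.

\bibitem{ZX} J.~Zhao and M.~Xiao. A 5-approximation algorithm for the traveling tournament problem. arXiv:2309.01902, 2023.

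\bibitem{ZXapx} J.~Zhao and M.~Xiao. The APX-hardness of the traveling tournament problem. arXiv:2308.14124, 2023.

\bibitem{ZXX} J.~Zhao, M.~Xiao, and C.~Xu. The traveling tournament problem: improved algorithms based on cycle packing. arXiv:2404.10955, 2024.
\end{thebibliography}

\end{document}
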